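# Recovering regular functional distributions, up to warping, from half-region depths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The half-region depth uses only one kind of information: whether a curve lies entirely below another. We determine how much of the distribution survives this reduction. Consider laws of continuous curves that have full support and satisfy a no-ties condition. The sample depths of the observations along an infinite growing sample, given as bare numbers without the curves, determine such a law exactly up to a reparametrization of time and a pointwise monotone transformation. We also prove a finite-sample result for rough laws that are polynomially comparable to a Gaussian law of Sobolev type. For these laws, the pairwise comparisons of $n$ curves suffice to reconstruct their pointwise rank curves, up to a common reparametrization, in $O(n^3)$ operations and with mean uniform error $O(n^{-c})$, where $c>0$ is not optimized. In contrast, for a stationary Gaussian law with full support and continuously differentiable paths, no procedure improves on the order $(\log n)^{-1/2}$ both at that law and at a small shear of it.

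*Keywords:* Functional data; Data depth; Identifiability; Ranks; Random partial orders

## 1. Introduction

Depth functions were brought into functional data analysis to supply ranks and order statistics for curves (Fraiman and Muniz, 2001; López-Pintado and Romo, 2009). The half-region depth of López-Pintado and Romo (2011) is particularly economical. It counts the sample curves that stay below a given curve and those that stay above it. A curve that crosses is discarded, no matter where, how often or by how much it crosses. It is natural to suspect that most of the structure of the data is lost.

Later work on this depth has dealt mainly with degeneracy and consistency (Chakraborty and Chaudhuri, 2014; Kuelbs and Zinn, 2015; Gijbels and Nagy, 2015). For other depths, loss of information has been studied by asking whether the function $x\mapsto D(x,P)$ determines $P$. The answer is negative for the half-space depth (Nagy, 2021) and positive for suitable $h$-depths on Hilbert spaces (Wynne and Nagy, 2021). In that question, every depth value comes with the point $x$ to which it belongs. Here we withhold the curves altogether, and obtain three results.

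* For regular laws, meaning laws with full support and no ties, the numbers $S_{n,H}(X_i)$, $1\le i\le n<\infty$, determine the law up to a change of time and a pointwise monotone change of scale (Theorem 1). These transformations leave the numbers unchanged, so nothing more can be determined. For Gaussian laws with full support, one recovers the whole correlation function up to a change of time.
* For a nonparametric class of rough laws, comparable to Gaussian laws with Hölder index $\alpha<1$, the $n^2$ indicators from which the sample depths are computed suffice to redraw the rank curves of the sample, up to a common change of time. The mean uniform error is $O(n^{-c})$ (Theorem 2). The rate is polynomial although, already for Brownian data, the distance from a curve to its nearest neighbor decreases only logarithmically.
* For stationary Gaussian laws with full support and $C^1$ paths, a shear of size $(\log n)^{-1/2}$ changes the rank curves but, with high probability, none of the indicators (Theorem 3).

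We also show that the half-region depth function determines each regular law among all laws (Proposition 1).

The closest precedents come from other fields. Kaplansky (1947) proved that the lattice $C(K)$ determines the compact space $K$; see Leung and Tang (2016) for nonlinear order isomorphisms of other function spaces. Proposition 2 adapts his idea of recognizing points through nested prime ideals. Braun (2025) showed that a spacetime is determined by the law of the causal order of a random sample. We share with that work the device, due to Gromov and Vershik, of matching two typical samples and extending the resulting map. Janson (2011) gives the general theory of such random orders, and Arias-Castro (2017) treats the recovery of Euclidean points from comparisons of distances. We know of no earlier identification or reconstruction result of this kind for random curves.

Section 2 contains the definitions and the population result. Identification from the sample depths is proved in Section 3. Section 4 gives the reconstruction procedure and its rate, Section 5 treats differentiable curves, and Section 6 concludes.

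## 2. Half-region depth and warping

Let $K$ be an infinite compact metric space, for instance an interval, and give $C(K)$ the supremum norm. We write $x\le z$ or $x<z$ when the inequality holds at every point of $K$. Pointwise minima and maxima are denoted by $\wedge$ and $\vee$. Let $X,X_1,X_2,\dots$ be independent with law $P$ on $C(K)$. The half-region depth is

$$S_H(x)=\min\{G_1(x),G_2(x)\},\qquad G_1(x)=P(X\le x),\quad G_2(x)=P(X\ge x).$$

Its version for the empirical law of $X_1,\dots,X_n$ is $S_{n,H}$. When necessary, the law is shown as a second argument.

**Definition 1.** The *depth table* of the sample is the array $(S_{n,H}(X_i))_{1\le i\le n<\infty}$. The *comparison matrix* is $M_n=(\mathbf 1\{X_i\le X_j\})_{i,j\le n}$.

**Definition 2.** A *warp* is a map $T:C(K)\to C(K')$ of the form

$$(Tx)(h(t))=\varphi(t,x(t)),$$

where $(t,y)\mapsto(h(t),\varphi(t,y))$ is a homeomorphism of $K\times\mathbb R$ onto $K'\times\mathbb R$, $h$ is a homeomorphism of $K$ onto $K'$, and $\varphi(t,\cdot)$ is increasing for every $t$ or decreasing for every $t$.

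A warp is a homeomorphism that preserves or reverses the order. It therefore leaves the depth table unchanged. We write $TP$ for the law of $TX$.

We call $P$ *regular* if it satisfies the following conditions.

**C1** Every nonempty open subset of $C(K)$ has positive probability.

**C2** Every Borel set containing no pair $x<z$ has probability zero.

On the real line, C2 would be the usual absence of atoms. A Gaussian law satisfying C1 is regular. Indeed, its Cameron–Martin space is dense, so it contains some $g>0$. A set as in C2 meets each line parallel to $g$ at most once, and the conditional laws on these lines are nondegenerate normal. Regularity is preserved by warps and by passing to an equivalent measure.

Let $P$ be regular. By C2, the events $\{\max(X-x)=0\}$, $\{\min(X-x)=0\}$ and $\{X(t)=y\}$ are null. Hence $G_1$ and $G_2$ are continuous, and $F_t(y)=P(X(t)\le y)$ is jointly continuous. The *rank curve* of $X_i$ is the continuous function $R_i(t)=F_t(X_i(t))$. By C1, $G_1$ and $G_2$ are positive, and

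$$x\le z\iff P(X\le x,\ X\not\le z)=0. \tag{1}$$

Put

$$\Omega_-=\{G_1<G_2\},\qquad \Sigma=\{G_1=G_2\},\qquad \Omega_+=\{G_1>G_2\}.$$

The set $\Omega_-$ is open and contains every function below one of its members. The symmetric statement holds for $\Omega_+$. Along each line $x+\lambda$, $\lambda\in\mathbb R$, the function $G_1$ increases strictly from 0 to 1 and $G_2$ decreases strictly from 1 to 0. Consequently $\Omega_-\cup\Sigma$ is the closure of $\Omega_-$, and $\Sigma$ is the boundary of this closure. Since $\Sigma$ contains no pair $x<z$, we have $P(\Sigma)=0$.

**Proposition 1.** *Let $P$ be regular and let $Q$ be any law on $C(K)$. Each of the following conditions implies $Q=P$:*

(i) *$S_H(x,Q)=S_H(x,P)$ for all $x\in C(K)$;*

(ii) *$G_1(x,Q)=G_2(x,Q)=S_H(x,P)$ for all $x\in\Sigma$.*

**Proof.** We first check that it suffices to prove

$$G_1(\cdot,Q)=G_1(\cdot,P)\ \text{on }\Omega_-,\qquad G_2(\cdot,Q)=G_2(\cdot,P)\ \text{on }\Omega_+. \tag{2}$$

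Fix $a\in\Omega_-$. The sets $\{z:z\le b\}$ with $b\le a$ are closed under intersection. They generate the Borel subsets of $\{z\le a\}$, because $z(t)<y$ holds exactly when $z\le y-1/k+k\,\mathrm{dist}(\cdot,t)$ for some integer $k\geq 1$. Thus (2) gives $P=Q$ on $\{z\le a\}$. Countably many such sets cover $\Omega_-$, and the same argument applies to $\Omega_+$. Since $P(\Omega_-\cup\Omega_+)=1$, we get $P=Q$. By symmetry, only the first half of (2) needs proof.

Assume (i) and let $a\in\Omega_-$. For small $\lambda>0$,

$$G_2(a,Q)\ge S_H(a+\lambda,Q)=G_1(a+\lambda,P)>G_1(a,P)=S_H(a,Q).$$

So the minimum defining $S_H(a,Q)$ is attained by $G_1(a,Q)$, as required.

Assume (ii) and let $a\in\Omega_-$. Take nonempty finite sets $K_1\subset K_2\subset\cdots$ with dense union. As $K$ is infinite, $\mathrm{dist}(\cdot,K_k)$ is not identically zero. By the intermediate value theorem, $x_k=a+\lambda_k\,\mathrm{dist}(\cdot,K_k)$ belongs to $\Sigma$ for some $\lambda_k>0$. Now

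$$\{z\le a\}\subset\{z\le x_k\}\subset\{z\le a\text{ on }K_k\},$$

and the last sets decrease to the first. Under either law, therefore, $G_1(x_k)\to G_1(a)$. The two sequences coincide by (ii). □

## 3. Identification from the sample depths

We begin with a deterministic statement. Call $\Omega\subset C(K)$ *admissible* if it is open, contains every function below one of its members, and satisfies $\sup_{x\in\Omega}x(t)=\infty$ for each $t$. Call a sequence $(x_i)$ *strict* if $x_i\le x_j$ with $i\ne j$ implies $x_i<x_j$.

**Proposition 2.** *Let $(x_i)$ and $(z_i)$ be strict sequences that are dense in admissible sets $\Omega\subset C(K)$ and $\Omega'\subset C(K')$, respectively. Suppose that $x_i\le x_j$ if and only if $z_i\le z_j$. Then there is an increasing warp $T$ with $Tx_i=z_i$ for all $i$.*

**Proof.** Say that two nonempty finite index sets $A,B$ are *separated* if $\min_{a\in A}x_a(t)>\max_{b\in B}x_b(t)$ for some $t$. We claim that this happens exactly when there are $j,k$ such that

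* $x_j\le x_a$ for all $a\in A$, and $x_j\not\le x_k$;
* for all $l$ and all $b\in B$, the relations $x_l\le x_j$ and $x_l\le x_b$ imply $x_l\le x_k$.

By density, the second condition means that $x_j\wedge x_b\le x_k$ for all $b\in B$. If both conditions hold, then at a point where $x_j(t)>x_k(t)$ we have $x_b(t)\le x_k(t)<x_j(t)\le x_a(t)$. Conversely, given separation, choose $x_j$ slightly below $\min_A x_a$, and then $x_k$ slightly above $x_j\wedge\max_B x_b$. These choices are possible because both functions lie in the open set $\Omega$. This proves the claim, so separation is the same for the two sequences.

Define

$$U(t,y)=\{i:x_i(t)>y\},\qquad D(t,y)=\{i:x_i(t)<y\},$$

and define $U',D'$ similarly from $(z_i)$. By lowering a member of $\Omega$, one can obtain any prescribed value at $t$ together with an arbitrarily low value at a given $t'\ne t$. Hence these sets are nonempty, and

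$$U(t,y)\subset U(t',y')\iff t=t',\ y'\le y;\qquad D(t,y)\subset D(t,y')\iff y\le y'. \tag{3}$$

Fix $(t,y)$ and consider

$$Z(t,y)=\{(s,w): z_b(s)\le w\le z_a(s)\ \text{ for all }a\in U(t,y),\ b\in D(t,y)\}.$$

Nonempty finite subsets of $U(t,y)$ and $D(t,y)$ are separated. By compactness, $Z(t,y)$ contains a point $(s,w)$.

If $i\in U(t,y)$, there is $i'\in U(t,y)$ with $x_{i'}<x_i$. Strictness gives $z_i(s)>z_{i'}(s)\ge w$. Thus $U(t,y)\subset U'(s,w)$, and likewise $D(t,y)\subset D'(s,w)$. Exchanging the two sequences gives a point $(t',y')$ with $U'(s,w)\subset U(t',y')$ and $D'(s,w)\subset D(t',y')$. By (3), $(t',y')=(t,y)$. All four inclusions are therefore equalities, and (3) for $(z_i)$ shows that $(s,w)$ is the only point of $Z(t,y)$. Call it $\Psi(t,y)$.

By symmetry, $\Psi$ is a bijection of $K\times\mathbb R$ onto $K'\times\mathbb R$. Let $(t_k,y_k)\to(t,y)$. Each element of $U(t,y)$ eventually belongs to $U(t_k,y_k)$, and similarly for $D$. So the sequence $\Psi(t_k,y_k)$ is bounded and its limit points lie in $Z(t,y)$. This proves that $\Psi$ is continuous, and the same holds for its inverse.

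By (3), $\Psi$ maps vertical lines increasingly onto vertical lines, so it defines an increasing warp. Finally, $(t,y)$ is on the graph of $x_i$ exactly when $i\notin U(t,y)\cup D(t,y)$. Hence $\Psi$ maps the graph of $x_i$ onto that of $z_i$. □

**Theorem 1.** *Let $P$ and $Q$ be regular laws on $C(K)$ and $C(K')$, where $K$ and $K'$ are infinite compact metric spaces. Their depth tables have the same distribution if and only if $Q=TP$ for some warp $T$.*

*Moreover, one realization suffices. Each regular law has a set of typical sequences, of probability one, such that if a $P$-typical and a $Q$-typical sequence have the same depth table, then $Q=TP$ for some warp $T$.*

**Proof.** Call $(X_i)$ typical if it is dense and strict, avoids $\Sigma$, and obeys the law of large numbers for the sets $\{z\le X_i\}$, $\{z\ge X_i\}$ and all their pairwise intersections. This event has probability one.

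Warps preserve the depth table, which gives one implication. If the tables have the same distribution, generate a common table and then the two samples conditionally on it. This produces typical sequences $(X_i)$ and $(Y_i)$ with the same table. It remains to prove the last assertion of the theorem.

From the table, form the sets

$$N_i=\{n>i:\ nS_{n,H}(X_i)>(n-1)S_{n-1,H}(X_i)\}.$$

If $X_i\in\Omega_-$, then for large $n$ the quantity $nS_{n,H}(X_i)$ counts the sample curves below $X_i$. Up to a finite set, therefore, $N_i=\{n:X_n\le X_i\}$. If $X_i\in\Omega_+$, then $N_i=\{n:X_n\ge X_i\}$ up to a finite set.

If $X_i$ and $X_j$ are on the same side of $\Sigma$, the asymptotic density of $N_i\cap N_j$ is $G_1(X_i\wedge X_j)$ or $G_2(X_i\vee X_j)$, which is positive. If they are on different sides, this density is zero, since no member of $\Omega_+$ lies below a member of $\Omega_-$. The table thus determines the partition of the indices into the two sides. After replacing $Y_i$ by $-Y_i$ for all $i$ if necessary, we have $X_i\in\Omega_-$ exactly when $Y_i\in\Omega'_-$, where primes refer to $Q$.

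For two such indices, (1) shows that $X_i\le X_j$ if and only if $N_i\setminus N_j$ has density zero. Hence $X_i\le X_j$ if and only if $Y_i\le Y_j$.

The set $\Omega_-$ is admissible. To check unboundedness, take $x\le y$ with $x(t)=y$ and with a very negative value at another point. Then $G_2(x)\ge P(X\ge y)>0$, while $G_1(x)$ is as small as we wish. The same holds for $\Omega'_-$. Proposition 2 now gives an increasing warp with $TX_i=Y_i$ whenever $X_i\in\Omega_-$.

The homeomorphism $T$ maps the closure of $\Omega_-$ onto that of $\Omega'_-$, so $T\Sigma=\Sigma'$. Letting $n\to\infty$ in the table gives $S_H(X_i,P)=S_H(Y_i,Q)$. By continuity, $S_H(x,P)=S_H(Tx,Q)$ on the closure of $\Omega_-$. In particular,

$$G_1(Tx,Q)=G_2(Tx,Q)=S_H(x,P),\qquad x\in\Sigma .$$

Proposition 1(ii), applied to $T^{-1}Q$, gives $T^{-1}Q=P$. □

Among regular laws, the depth table therefore determines the domain up to homeomorphism. It distinguishes, for example, curves on an interval from periodic curves and from images.

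**Corollary 1.** *Two Gaussian processes $X$ and $Y$ satisfying C1 have identically distributed depth tables if and only if there is a homeomorphism $h$ such that*

$$\mathrm{Corr}\big(Y(h(s)),Y(h(t))\big)=\mathrm{Corr}\big(X(s),X(t)\big)\quad\text{for all }s,t.$$

**Proof.** If $Y=TX$, the rank of $Y$ at $h(t)$ is $F_t(X(t))$ for all $t$, or $1-F_t(X(t))$ for all $t$. Applying the normal quantile function shows that the standardized processes agree up to sign. Conversely, equal correlations give a warp with $\varphi(t,\cdot)$ affine. □

Regularity cannot simply be omitted. For Brownian motion started at zero, and for $Z\cos\pi t$ on $[0,1]$ with $Z$ standard normal, any two sample curves cross almost surely. In both cases $S_{n,H}(X_i)=1/n$, although the supports are not even homeomorphic.

## 4. Reconstruction for rough curves

From now on $K=[0,1]$, and the data are the comparison matrix $M_n$. An increasing warp leaves $M_n$ unchanged and reparametrizes the rank curves. The natural target is thus $R=(R_1,\dots,R_n)$, with loss

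$$d(\widehat R,R)=\inf_h\frac1n\sum_{i=1}^n\|\widehat R_i-R_i\circ h\|_\infty .$$

Here $h$ ranges over the homeomorphisms of $[0,1]$, and the same $h$ serves for all curves. The function $d$ is a pseudometric.

Fix $0<\alpha<1$ and $\Lambda\ge1$. The Sobolev norm of order $\alpha+1/2$ on $[0,1]$ is the infimum, over extensions $g$ to $\mathbb R$, of

$$\Big(\int|\hat g(\lambda)|^2(1+\lambda^2)^{\alpha+1/2}\,d\lambda\Big)^{1/2}.$$

**C3** There is a centered Gaussian law $\gamma$ on $C[0,1]$ whose Cameron–Martin space is this Sobolev space, with norm $\|\cdot\|_\gamma$ within a factor $\Lambda$ of the Sobolev norm, and such that for every Borel set $B$,

$$P(B)\le\Lambda\,\gamma(B)^{1/\Lambda},\qquad \gamma(B)\le\Lambda\,P(B)^{1/\Lambda}.$$

Let $\mathcal P(\alpha,\Lambda)$ consist of the laws satisfying C3 and their images under increasing warps. By Hölder's inequality, the two bounds hold for some $\Lambda$ if $f=dP/d\gamma$ satisfies $\int(f^{1+b}+f^{-b})\,d\gamma<\infty$ for some $b>0$.

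For suitable $\Lambda$, the class contains any given stationary Gaussian law with spectral density comparable to $(1+|\lambda|)^{-1-2\alpha}$. This covers the covariances $\exp(-|t-s|^{2\alpha})$ used for the nonsmooth curves in López-Pintado and Romo (2011). By Girsanov's theorem, the case $\alpha=1/2$ also covers diffusions with bounded drift, unit diffusion coefficient and standard normal initial value.

By invariance, we assume in the proofs that $P$ itself satisfies C3. In this section, $c$ and $C$ are positive constants that depend only on $\alpha$ and $\Lambda$ and may change from line to line.

### 4.1. Gaussian estimates

We use the following known facts. The first two can be found in Bogachev (1998), and the third is due to Royen (2014).

* *Shifts.* For Borel $B$, $|\gamma(g+B)-\gamma(B)|\le\|g\|_\gamma$. If $B$ is symmetric, $\gamma(g+B)\ge e^{-\|g\|_\gamma^2/2}\gamma(B)$.
* *Concentration.* If $q$ is an almost surely finite measurable seminorm and $q\le\sigma\|\cdot\|_\gamma$, then $\gamma(q>E_\gamma q+\sigma u)\le e^{-u^2/2}$.
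* *Correlation.* For closed symmetric convex sets, $\gamma(A\cap B)\ge\gamma(A)\gamma(B)$.

Under $\gamma$, we have $\mathrm{Var}\,X(t)\le C$ and $\mathrm{Var}(X(s)-X(t))\le C|s-t|^{2\alpha}$. Let $[x]$ be the Hölder seminorm of order $\alpha/2$. Standard chaining gives

$$E_\gamma(\|X\|_\infty+[X])\le C,\qquad E_\gamma\sup_{|s-t|\le u}|X(s)-X(t)|^2\le Cu^{2\alpha}\quad\text{for each fixed }t. \tag{4}$$

For a point $a=(t,y)$, put

$$L_a=\{x:x(t)\le y\},\qquad J_a(\delta)=[t-\delta,t+\delta]\times[y-\delta^\alpha,y+\delta^\alpha].$$

A curve *meets* the box $J_a(\delta)$ if its graph does. Otherwise it passes entirely above or entirely below the box. Hence, if $a'\in J_a(\delta)$, every curve in $L_a\triangle L_{a'}$ meets the box.

Fix a smooth function $\psi:\mathbb R\to[0,1]$ that vanishes outside $(-1/2,1/2)$ and has $\psi(0)=1$.

**Proposition 3.** *Under C3, the following bounds hold.*

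(i) $P(\|X\|_\infty+[X]>u)\le Ce^{-cu^2}$.

(ii) *For every $x$ and $a$ and every $0<\delta\le1$, the events $\{X\ge x,\ X\not\ge x+\delta\}$ and $\{X\text{ meets }J_a(\delta)\}$ have probability at most $C\delta^c$. In particular, $P(L_a\triangle L_{a'})\le C|a-a'|^c$.*

(iii) *If $r\ge1$, $|y|\le r$ and $u=\min\{1,\ |t-t'|^\alpha+y-y'\}>0$, then*

$$P(L_{(t,y)}\setminus L_{(t',y')})\ge c\,e^{-Cr^2}u^C .$$

(iv) *With $\mu(t,t')=E|R_1(t)-R_1(t')|$,*

$$\mu(t,t')\ge c|t-t'|^C,\qquad E\sup_{t,t':\,|t-t'|\le u}|R_1(t)-R_1(t')|\le Cu^c .$$

**Proof.** By C3, it suffices to prove (i)–(iii) for $\gamma$. Part (i) follows from (4) and concentration.

The constant function 1 has $\|1\|_\gamma\le C$. The shift inequality gives the first bound in (ii), and also $\gamma(|X(t)-y|\le v)\le Cv$. A curve that meets $J_a(\delta)$ and has $[x]\le\delta^{-\alpha/4}$ satisfies $|x(t)-y|\le2\delta^{\alpha/4}$. Together with (i), this proves (ii).

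For (iii), put $\sigma=|t-t'|^\alpha$ and

$$g(s)=y-u/4+2\sigma\,\psi\big((s-t')/|t-t'|\big),$$

omitting the last term if $t=t'$. By scaling, $\|g\|_\gamma\le Cr$. The symmetric set

$$B=\{w:|w(t)|\le u/4,\ |w(t')-w(t)|\le\sigma\}$$

has $\gamma(B)\ge cu$ by the correlation inequality. Every $x\in g+B$ satisfies $x(t)\le y$ and $x(t')\ge y+\sigma-u/2>y'$. The shift inequality gives (iii).

For (iv), write $\mu(t,t')=\int_0^1P(L_{(t,y_p)}\triangle L_{(t',y'_p)})\,dp$, where $y_p$ and $y'_p$ are the $p$-quantiles at $t$ and $t'$. For $1/4\le p\le3/4$ these quantiles are bounded, by (i). Applying (iii) with the larger quantile in the role of $y$ gives the lower bound. By (ii),

$$|R_1(t)-R_1(t')|\le C\big(|t-t'|+[X_1]\,|t-t'|^{\alpha/2}\big)^c,$$

and (i) gives the upper bound. □

The next estimate is the source of the polynomial rate. It is exponentially unlikely that $X$ is uniformly close to a given curve. However, it is only polynomially unlikely that $X$ stays below a typical curve and nearly touches it at a prescribed time.

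For $t\in[0,1]$ and an integer $N\ge1$, define

$$\xi_k(x)=2^{k\alpha}\sup_{|s-t|\le2^{-k}}|x(s)-x(t)|,\qquad \mathcal E(x)=x(t)^2+\sum_{k=0}^N\xi_k(x)^2 .$$

**Proposition 4.** *Under C3, for all $t$, $N$, $x\in C[0,1]$ and $u>0$,*

$$P\big(X\le x,\ X(t)\ge x(t)-C(1+\xi_N(x))2^{-N\alpha}\big)\ge e^{-C(N+\mathcal E(x))}, \tag{5}$$

$$P\big(\mathcal E(X)>C(N+u)\big)\le Ce^{-u}. \tag{6}$$

**Proof.** Again it suffices to consider $\gamma$. We divide the frequencies into the blocks $2^j\le1+|\lambda|<2^{j+1}$, $j\ge0$.

By (4), there is a constant $b$ with $\gamma(\xi_k\le b)\ge1/2$ for all $k$. The correlation inequality gives $\gamma(B)\ge e^{-CN}$ for

$$B=\{w:|w(t)|\le2^{-N\alpha},\ \xi_k(w)\le b\text{ for }0\le k\le N\}.$$

Put $b_k=\xi_k(x)+b$ and

$$g(s)=x(t)-(1+b_N)2^{-N\alpha}-\sum_{k=0}^{N-1}b_k2^{-k\alpha}\big(1-\psi(2^k(s-t))\big).$$

Let $w\in B$. If $2^{-k-1}<|s-t|\le2^{-k}$ with $k<N$, then the $k$th summand equals $b_k2^{-k\alpha}$ and the others are nonnegative. Hence

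$$g(s)+w(s)\le x(t)-2^{-k\alpha}\xi_k(x)\le x(s).$$

For $|s-t|\le2^{-N}$, the same inequality holds with $k=N$. Also $g(t)+w(t)\ge x(t)-(2+b_N)2^{-N\alpha}$. So $g+B$ is contained in the event in (5), and it remains to bound $\|g\|_\gamma$.

Write $g$ as a constant plus $\sum_{k<N}b_k2^{-k\alpha}\psi(2^k(\cdot-t))$. The square of the constant is at most $C(N+\mathcal E(x))$. On block $j$ we have $|\hat\psi(2^{-k}\lambda)|\le C\min(1,2^{3(k-j)})$. The squared Sobolev norm of the sum is therefore at most

$$C\sum_j\Big(\sum_kb_k\,2^{(j-k)(1+\alpha)}\min(1,2^{3(k-j)})\Big)^2\le C\sum_j\Big(\sum_kb_k2^{-|j-k|}\Big)^2\le C\sum_kb_k^2 .$$

Thus $\|g\|_\gamma^2\le C(N+\mathcal E(x))$, and the shift inequality proves (5).

For (6), note that $\mathcal E^{1/2}$ is a seminorm whose mean is at most $C\sqrt N$, by (4). By concentration, it suffices to show that $\mathcal E(g)\le C\|g\|_\gamma^2$ for every $g$, with $C$ independent of $N$. Extend $g$ to $\mathbb R$, and let $e_j^2$ be the contribution of block $j$ to its squared Sobolev norm. By the Cauchy–Schwarz inequality, the integral of $|\hat g|$ over that block is at most $Ce_j2^{-j\alpha}$. Fourier inversion gives $|g(t)|\le C\sum_je_j2^{-j\alpha}$ and

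$$\xi_k(g)\le C\sum_je_j\,2^{(k-j)\alpha}\min(1,2^{j-k})\le C\sum_je_j\,2^{-|j-k|\min(\alpha,1-\alpha)} .$$

Young's convolution inequality yields $\mathcal E(g)\le C\sum_je_j^2$. □

Condition C3 is preserved by $X\mapsto-X$, so the mirror image of (5) also holds.

### 4.2. The procedure

We use parameters

$$\rho_1\gg\rho_2\gg\theta\gg\kappa\gg\eta\gg\delta\gg1/m\gg\varepsilon\gg1/n .$$

This notation means that each of $\rho_2,\dots,\varepsilon$ is a sufficiently large fixed power of its predecessor, rounded so that $1/(2\kappa)$, $1/\delta$ and $m$ are integers. The exponents are chosen from left to right and depend only on $\alpha$ and $\Lambda$. Finally $\rho_1=n^{-c}$, with $c$ so small that $n$ exceeds a sufficiently large fixed power of $1/\varepsilon$. We may assume that $n$ is large.

Write $\nu(B)=|B|/n$ for $B\subset\{1,\dots,n\}$, and $|v|_1=n^{-1}\sum_i|v_i|$ for $v\in\mathbb R^n$. Let $\Pi=\kappa\mathbb Z\cap[\theta,1-\theta]$.

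*Step 1 (cuts).* For all $j,k\le m$ with $X_j\not\le X_k$, form the sets

$$A_{jk}=\{i:\ X_l\le X_i,\ X_l\le X_j,\ X_l\not\le X_k\text{ for some }l\le n\},$$

$$B_{jk}=\{i:\ X_l\ge X_i,\ X_l\ge X_k,\ X_l\not\ge X_j\text{ for some }l\le n\}.$$

Keep $B_{jk}$ if $\nu(A_{jk}\cap B_{jk})\le\eta$. For $p\in\Pi$, let $\mathcal B_p$ consist of the kept sets $B$ with $|\nu(B)-p|\le4\eta$.

*Step 2 (rank vectors).* Start from each $B_{1/2}\in\mathcal B_{1/2}$. Going up through $\Pi$, choose $B_{p+\kappa}\in\mathcal B_{p+\kappa}$ to minimize $\nu(B_p\setminus B_{p+\kappa})$. Going down, choose $B_{p-\kappa}\in\mathcal B_{p-\kappa}$ to minimize $\nu(B_{p-\kappa}\setminus B_p)$. Define a vector $v$ by

$$v_i=\kappa\,\#\{p\in\Pi:i\notin B_p\}.$$

Let $\mathcal V$ be the set of vectors obtained in this way.

*Step 3 (time order).* Join $v,v'\in\mathcal V$ by an edge if $|v-v'|_1\le10\theta$. Take a maximal subset $\mathcal N\subset\mathcal V$ with mutual distances greater than $\rho_1$. For distinct $u,v,w\in\mathcal N$, declare $v$ to be between $u$ and $w$ if deleting all vertices within distance $\rho_2$ of $v$ disconnects $u$ from $w$. List $\mathcal N$ as $v^1,\dots,v^q$ in an order that has this betweenness relation.

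*Step 4 (interpolation).* Set $\widehat R_i(k/(q+1))=v_i^k$ for $1\le k\le q$. Interpolate linearly, and extend by constants to $[0,1]$.

Choices are made by any fixed rule. If a step cannot be carried out, return $\widehat R_i\equiv1/2$. The procedure uses only $M_n$. Step 1 takes $O(m^2n^2)$ operations and the remaining steps take $O(m^8n)$, so the total is $O(n^3)$.

The idea of Step 1 is that two curves which barely cross mark a point $(t,y)$ of the plane. Further curves $X_l$ then testify on which side of that point each $X_i$ passes.

### 4.3. Rate of convergence

By Proposition 3(i), we can choose $r=C\sqrt{\log(1/\theta)}$ so that $P(\|X\|_\infty\ge r-1)\le\theta/8$. Define the grid

$$\mathcal G=(\delta\mathbb Z\cap[0,1])\times(\delta^\alpha\mathbb Z\cap[-r,r]).$$

Its first coordinates are called *grid times*. It has at most $\delta^{-3}$ points, and the boxes $J_a=J_a(\delta)$, $a\in\mathcal G$, cover $[0,1]\times[-r,r]$. Let $\mathcal T\subset[0,1]$ be a finer grid, with mesh at most $(\varepsilon^2/2)^{2/\alpha}$ and at most $\varepsilon^{-C}$ points. Put $I_a=\{i\le n:X_i\in L_a\}$ and $R(t)=(R_1(t),\dots,R_n(t))$.

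A curve $x$ is a *peak* at $a=(t,y)$ if $x(t)>y$, $x\le y+\delta^\alpha$ everywhere, and $x(s)<y$ for $|s-t|\ge\delta$. A *valley* at $a$ is the reflection of a peak in the level $y$.

An index $i$ is *good* if, for every $j\le m$ and $t\in\mathcal T$, there are $l,l'\le n$ with

$$X_l\le X_i\wedge X_j,\qquad X_l(t)>(X_i\wedge X_j)(t)-\varepsilon,$$

$$X_{l'}\ge X_i\vee X_j,\qquad X_{l'}(t)<(X_i\vee X_j)(t)+\varepsilon .$$

**Proposition 5.** *Under C3, the following statements hold together with probability at least $1-\theta$.*

(a) *For all $a,a'\in\mathcal G$ and all grid times $t,t'$, the quantities $\nu(I_a)$, $\nu(I_a\setminus I_{a'})$ and $|R(t)-R(t')|_1$ are within $\eta$ of their expectations. At most $\eta n$ curves meet each $J_a$, and at most $\theta n/4$ curves have norm greater than $r$.*

(b) *Every $a\in\mathcal G$ has a peak and a valley among $X_1,\dots,X_m$.*

(c) *If $j,k\le m$ and $X_j\not\le X_k$, then $X_j(t)-X_k(t)>2\varepsilon$ for some $t\in\mathcal T$.*

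(d) *All but at most $\eta n$ indices are good.*

**Proof.** Statement (a) follows from Proposition 3(ii), Hoeffding's inequality and a union bound over $\delta^{-C}$ averages.

For (b), apply (5) to $x(s)=y+\delta^\alpha(1-2\min\{|s-t|/\delta,1\})$. This function has $\xi_k(x)\le2$ for all $k$. If $N$ exceeds $\log_2(1/\delta)$ by a suitable constant, every curve in the event in (5) is a peak at $a$. Peaks, and likewise valleys, thus have probability at least $\delta^C$. So (b) fails with probability at most $2\delta^{-3}\exp(-m\delta^C)$.

For (c), condition on $X_j$ and apply Proposition 3(ii) to get

$$P\big(0<\max(X_j-X_k)\le3\varepsilon\big)\le C\varepsilon^c .$$

Outside an event of probability $Cm^2\varepsilon^c$, this happens for no pair $j,k\le m$, and $[X_j]\le1/\varepsilon$ for all $j\le m$. Moving to the nearest point of $\mathcal T$ then changes $X_j-X_k$ by at most $\varepsilon$, which gives (c).

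For (d), fix $i$ and take $N=\lceil(2/\alpha)\log_2(1/\varepsilon)\rceil$. By (6) and a union bound, with probability at least $1-\varepsilon$ we have

$$\mathcal E(X_i)+\mathcal E(X_j)\le C\log(1/\varepsilon)\qquad\text{for all }j\le m\text{ and }t\in\mathcal T .$$

Fix $j$ and $t$, and condition on curves $X_i,X_j$ satisfying this bound. We have $\mathcal E(X_i\wedge X_j)\le\mathcal E(X_i)+\mathcal E(X_j)$. For $x=X_i\wedge X_j$, the tolerance in (5) is therefore at most $C\varepsilon^2\sqrt{\log(1/\varepsilon)}<\varepsilon$. Each remaining curve can serve as $X_l$, independently, with probability at least $\varepsilon^C$. The same holds for $X_{l'}$. Hence

$$P(i\text{ is not good})\le\varepsilon+2m|\mathcal T|\exp(-(n-2)\varepsilon^C)\le2\varepsilon .$$

By Markov's inequality, (d) fails with probability at most $2\varepsilon/\eta$. Our choice of parameters makes the sum of the four failure probabilities at most $\theta$. □

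**Proposition 6.** *On the event of Proposition 5:*

(i) *every $B\in\mathcal B_p$, $p\in\Pi$, satisfies $\nu(B\triangle I_a)\le3\eta$ for some $a\in\mathcal G$;*

(ii) *for every $a\in\mathcal G$, some kept set $B$ satisfies $\nu(B\triangle I_a)\le2\eta$.*

**Proof.** Let $j,k\le m$ with $X_j\not\le X_k$. Take $t$ as in (c), and put $y=(X_j(t)+X_k(t))/2$. If $i$ is good and $X_i(t)>y$, there is a curve $X_l\le X_i\wedge X_j$ with $X_l(t)>y-\varepsilon>X_k(t)$. With the mirror argument, we obtain for every good $i$

$$X_i(t)>y\ \Rightarrow\ i\in A_{jk},\qquad X_i(t)\le y\ \Rightarrow\ i\in B_{jk}. \tag{7}$$

Thus every good index in $B_{jk}\triangle I_{(t,y)}$ belongs to $A_{jk}\cap B_{jk}$. If $B_{jk}\in\mathcal B_p$, it follows that $\nu(B_{jk}\triangle I_{(t,y)})\le2\eta$. Then $\nu(I_{(t,y)})\in[\theta/2,1-\theta/2]$, so $|y|\le r$ by (a). Choose $a\in\mathcal G$ with $(t,y)\in J_a$. The sets $I_a$ and $I_{(t,y)}$ differ only in curves that meet $J_a$. This proves (i).

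For (ii), let $X_j$ be a peak and $X_k$ a valley at $a=(t_0,y_0)$. Then $X_j\not\le X_k$, and $X_j(s)>X_k(s)$ forces $|s-t_0|<\delta$. If $i\in A_{jk}$, there is a time $s$ at which both $X_i$ and $X_j$ exceed $X_k$. At that time $|s-t_0|<\delta$ and $X_i(s)>y_0-\delta^\alpha$. So no curve with index in $A_{jk}$ passes below $J_a$. Similarly, no curve with index in $B_{jk}$ passes above $J_a$.

All curves with index in $A_{jk}\cap B_{jk}$ therefore meet $J_a$, and $B_{jk}$ is kept. By (7), every good index belongs to $A_{jk}\cup B_{jk}$. Hence a good curve that misses $J_a$ has its index in $B_{jk}$ exactly when it passes below the box. This proves (ii). □

**Theorem 2.** *Let $0<\alpha<1$ and $\Lambda\ge1$. There are $c,C>0$, depending only on $\alpha$ and $\Lambda$, such that the procedure of Section 4.2, which uses only $M_n$, $\alpha$ and $\Lambda$ and takes $O(n^3)$ operations, satisfies*

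$$\sup_{P\in\mathcal P(\alpha,\Lambda)}E\,d(\widehat R,R)\le Cn^{-c}.$$

**Proof.** We work on the event of Proposition 5. Outside it, the loss is at most 1.

*Each chain stays close to one time.* For a grid time $t$ and $p\in\Pi$, Proposition 3(ii) and the choice of $r$ provide a point $a(t,p)\in\mathcal G$, with first coordinate $t$, such that $|P(L_{a(t,p)})-p|\le\eta$. The kept set that Proposition 6(ii) gives for this point belongs to $\mathcal B_p$. In particular, Step 2 can be carried out.

Consider a chain $(B_p)$ from Step 2. Choose any points $a_p=(t_p,y_p)\in\mathcal G$ with $\nu(B_p\triangle I_{a_p})\le3\eta$. Then $|P(L_{a_p})-p|\le8\eta$.

In an upward step we have $I_{a_p}\subset I_{a(t_p,p+\kappa)}$, because $\kappa>9\eta$. The kept set associated with $a(t_p,p+\kappa)$ is a candidate in that step, so the minimum is at most $5\eta$. Downward steps are treated in the same way. For all consecutive levels, therefore, $\nu(I_{a_p}\setminus I_{a_{p+\kappa}})\le11\eta$, and

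$$P(L_{a_p}\setminus L_{a_{p+\kappa}})\le12\eta,\qquad P(L_{a_{p+\kappa}}\setminus L_{a_p})\le\kappa+28\eta\le2\kappa .$$

Apply Proposition 3(iii) to both bounds, noting that $e^{Cr^2}\le\theta^{-C}$. With $\eta_1=\theta^{-C}\eta^c$ and $\kappa_1=\theta^{-C}\kappa^c$, where $\eta_1\le\kappa_1<1$, we get

$$|t_{p+\kappa}-t_p|^\alpha\le y_{p+\kappa}-y_p+\eta_1,\qquad |t_{p+\kappa}-t_p|^\alpha\le y_p-y_{p+\kappa}+\kappa_1 .$$

Adding the two inequalities gives $|t_{p+\kappa}-t_p|\le\kappa_1^{1/\alpha}$. Summing the first over $p$ gives

$$\sum_p|t_{p+\kappa}-t_p|^\alpha\le2r+\eta_1/\kappa\le2r+1 .$$

Consequently,

$$\sum_p|t_{p+\kappa}-t_p|\le(2r+1)\,\kappa_1^{(1-\alpha)/\alpha}. \tag{8}$$

Because $\alpha<1$, the choice of $\kappa$ can make the right side smaller than any prescribed power of $\theta$.

*Each chain estimates a rank vector.* Put $t=t_{1/2}$. Comparing $a_p$ first with $(t,y_p)$ and then with $a(t,p)$, Proposition 3(ii) and (8) give

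$$P(L_{a_p}\triangle L_{a(t,p)})\le C|t_p-t|^c+9\eta\le\theta/2 .$$

Hence $\nu(B_p\triangle I_{a(t,p)})\le\theta$ for all $p$. Moreover, $i\notin I_{a(t,p)}$ when $p<R_i(t)-\eta$, and $i\in I_{a(t,p)}$ when $p>R_i(t)+\eta$. So $\kappa\,\#\{p\in\Pi:i\notin I_{a(t,p)}\}$ is within $3\theta$ of $R_i(t)$. The vector $v$ of the chain therefore satisfies

$$|v-R(t)|_1\le4\theta. \tag{9}$$

Call any grid time satisfying (9) a *label* of $v$. Every $v\in\mathcal V$ has a label. Conversely, every grid time $t$ is a label of some vector: start from the kept set associated with $a(t,1/2)$, and take $a_{1/2}=a(t,1/2)$.

*The vectors are ordered correctly.* If $v,v'$ have labels $t,t'$, then by (a) and (9),

$$\big|\,|v-v'|_1-\mu(t,t')\,\big|\le9\theta .$$

Combining this with Proposition 3(iv) gives four facts.

1. Vectors with equal or consecutive labels coincide or are adjacent.
2. Labels of adjacent vectors differ by at most $C\theta^c$.
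3. Labels of distinct elements of $\mathcal N$ differ by at least $c\rho_1^C$.
4. Every point of $[0,1]$ is within $C\rho_1^c$ of the labels of some element of $\mathcal N$.

Fix one label $t(v)$ for each $v\in\mathcal V$, and let $u,v,w\in\mathcal N$ be distinct. Suppose $t(v)$ lies between $t(u)$ and $t(w)$. By fact 2, every path from $u$ to $w$ contains a vertex whose label is within $C\theta^c$ of $t(v)$. Since $\rho_2\gg\theta$, that vertex is within $\rho_2$ of $v$, and it is deleted.

Suppose instead that $t(v)$ does not lie between them. By fact 1, the grid times from $t(u)$ to $t(w)$ provide a path from $u$ to $w$. By fact 3, these times are at least $c\rho_1^C$ away from $t(v)$. Since $\rho_1\gg\rho_2$, no vertex of this path is deleted. Step 3 therefore lists $\mathcal N$ in increasing or in decreasing order of labels.

*The loss.* Let $h$ be a monotone piecewise linear map of $[0,1]$ onto itself with $h(k/(q+1))=t(v^k)$. It is a uniform limit of homeomorphisms, so it may be used to bound $d$. By fact 4,

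$$\|\widehat R_i-R_i\circ h\|_\infty\le\sum_{k=1}^q|v_i^k-R_i(t(v^k))|+\sup_{|t-t'|\le C\rho_1^c}|R_i(t)-R_i(t')| .$$

Fact 3 gives $q\le C\rho_1^{-C}$. Average over $i$, and use (9) and Proposition 3(iv). Including the exceptional event, we obtain

$$E\,d(\widehat R,R)\le C\theta\rho_1^{-C}+C\rho_1^c+\theta\le Cn^{-c}.\qquad\square$$

For example, the infimal depth $\inf_t\min\{R_i(t),1-R_i(t)\}$ (Mosler and Polyakova, 2012) is defined through pointwise comparisons. It is Lipschitz in $R_i$ and unaffected by reparametrization. Over $\mathcal P(\alpha,\Lambda)$, it can therefore be estimated from $M_n$ with mean error $O(n^{-c})$.

## 5. Differentiable curves

Inequality (8) uses roughness to synchronize the cuts at different levels. For differentiable curves, tilting the vertical lines slightly still maps graphs to graphs. This produces an obstruction for every procedure.

**Theorem 3.** *Let $P$ be the law of a centered stationary Gaussian process on $[0,1]$ that has unit variance and $C^1$ paths and satisfies C1. There is $c>0$, depending on $P$, with the following property. For every large $n$ there is a regular law $Q_n$ with $C^1$ paths such that every estimator based on $M_n$ satisfies*

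$$\max\big\{E_P\,d(\widehat R,R),\ E_{Q_n}d(\widehat R,R)\big\}\ge\frac{c}{\sqrt{\log n}} .$$

*In each expectation, $R$ denotes the rank curves under the corresponding law.*

**Proof.** Put $\tau=c_0/\sqrt{\log n}$ and $\Gamma=\{x\in C^1:\|x'\|_\infty\le1/\tau\}$. For $c_0$ small and $n$ large, Gaussian concentration gives $P(\Gamma^c)\le n^{-2}$. For each $y$, the map

$$\sigma_y(s)=s+\tau s(1-s)\sin y$$

is a homeomorphism of $[0,1]$. If $x\in\Gamma$, the function $y\mapsto y-x(\sigma_y(s))$ has derivative at least $3/4$. Let $(Wx)(s)$ be its unique zero. Then $Wx\in C^1$ by the implicit function theorem, and

$$(Wx)(s)\le y\iff x(\sigma_y(s))\le y. \tag{10}$$

The same equivalence holds with both inequalities reversed. So the bijection $(s,y)\mapsto(\sigma_y(s),y)$ carries the epigraph and hypograph of $Wx$ onto those of $x$. For $x,z\in\Gamma$ it follows that $x\le z$ if and only if $Wx\le Wz$, and $x<z$ if and only if $Wx<Wz$.

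Set $Wx=x$ outside $\Gamma$, and let $Q_n$ be the law of $Y=WX$. It satisfies C2, because $W$ preserves strict order within $\Gamma$ and within $\Gamma^c$. It satisfies C1, because every ball contains a smaller ball disjoint from $\Gamma$. With probability at least $1-1/n$, all of $X_1,\dots,X_n$ lie in $\Gamma$. In that case the samples $(X_i)$ and $(Y_i)=(WX_i)$ have the same comparison matrix.

We now show that their rank curves differ. Let $\varrho$ be the correlation of $X(s)$ and $X(t)$. By C1, $\varrho<1$ for $s\ne t$, and $X'$ has positive variance. Hence $1-\varrho\ge c|s-t|^2$. For $|y|\le1$, the formula of Plackett (1954) gives

$$P(X(s)\le y<X(t))=\frac1{2\pi}\int_\varrho^1\frac{e^{-y^2/(1+u)}}{\sqrt{1-u^2}}\,du\ge c|s-t| .$$

Let $\Phi$ be the standard normal distribution function. By (10), for every $t$,

$$\begin{aligned}E|\Phi(Y(1/2))-\Phi(X(t))|&=\int P\big(\{Y(1/2)\le y\}\triangle\{X(t)\le y\}\big)\,d\Phi(y)\\&\ge c\int_{-1}^1\Big|\frac12+\frac\tau4\sin y-t\Big|\,dy-n^{-2}\ \ge\ c\tau .\end{aligned}$$

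Apply Hoeffding's inequality to the corresponding sample averages at $t=0,1/n,\dots,1$. When all $X_i$ lie in $\Gamma$, these averages are Lipschitz in $t$ with constant $1/\tau$. So, with probability tending to one,

$$\inf_t\frac1n\sum_{i=1}^n|\Phi(Y_i(1/2))-\Phi(X_i(t))|\ge c\tau .$$

By (10), the distribution function of $Y(1/2)$ is within $n^{-2}$ of $\Phi$. Whatever the value of $h(1/2)$, the rank curves of the two samples thus satisfy $d(R^Y,R^X)\ge c\tau$.

With probability tending to one, this bound holds and the estimator returns the same output for both samples. The triangle inequality completes the proof. □

The theorem applies to the covariance $\exp(-|t-s|^2)$, used for the smooth curves in López-Pintado and Romo (2011). Its spectral density is positive, which implies C1. The alternatives $Q_n$ are not claimed to be comparable to a Gaussian law, so the theorem does not settle what happens under the analogue of C3 with $\alpha\ge1$.

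## 6. Conclusions

For regular laws, the table of sample half-region depths loses exactly what its invariance forces it to lose: the parametrization of time and the pointwise scale of measurement. For the rough classes $\mathcal P(\alpha,\Lambda)$, the comparisons from which the depths are computed allow the individual rank curves to be reconstructed at a polynomial rate. For stationary Gaussian laws with full support and $C^1$ paths, small shears prevent any such rate from holding uniformly.

Theorem 1 is an identification result and carries no rate. The exponent in Theorem 2 is small, and the procedure is tuned using $\alpha$ and $\Lambda$. Finding the optimal exponent and an adaptive procedure remains open.
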